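# Bilinear Exponential Family of MDPs: Tight Frequentist Regret of Exploration by Parameter Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in bilinear exponential family MDPs when the learner explores by handing perturbed parameters to a planner, as posterior sampling and BEF-RLSVI do. With $d$ transition parameters and Gaussian rewards, we show that the optimal worst-case regret over $K$ episodes with $Q\ge K$ planner calls is $\tilde\Theta(\sqrt K+KQ^{-2/d})$. Specifically, a) the lower bound holds for every rule of choosing the parameters, b) Gaussian sampling with inflated variance attains it, and c) for non-Gaussian rewards, the reward parameters add to $d$. Thus, optimally tuned Thompson sampling has $\sqrt K$ regret exactly when $d\le4$, and regret $K^{1-2/d}$ beyond. In particular, no choice of noise gives BEF-RLSVI a $\sqrt K$ guarantee in general. The upper bound replaces the usual constant probability of optimism by a maximum principle for the optimal value.

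## 1 Introduction

A model-based learner can explore by perturbing its estimate of the environment and acting optimally in the perturbed model. This approach is attractive because it only needs a planner for models that are fully specified.

**Episodic RL.** A learner interacts with an MDP of unknown parameter $\theta^\star$ during $K$ episodes of $H$ steps. In episode $k$, it observes an initial state $s_1^k$ and follows a Markov policy $\pi_k$. Writing $V^\pi_\theta$ for the expected total reward of $\pi$ under the parameter $\theta$, the regret is
$$\mathcal R(K)=\sum_{k=1}^K\Big(\max_\pi V^\pi_{\theta^\star}(s_1^k)-V^{\pi_k}_{\theta^\star}(s_1^k)\Big).$$

**Key Challenges.** In the bilinear exponential family (BEF), optimism achieves $\sqrt K$ regret, but it maximizes the optimal value over a confidence set [2]. Posterior sampling avoids this maximization, but its guarantees are Bayesian [2–4]. Ouhamma, Basu and Maillard [1] proposed BEF-RLSVI, which perturbs the reward parameter, to obtain a frequentist $\sqrt K$ bound with one planning problem per episode.

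*The first challenge is that the optimal value is not convex in the parameter.* The true parameter can be a strict maximum, and then no perturbation is optimistic. *The second challenge is to bound the regret nonetheless.* Standard analyses of randomized exploration divide by the probability of optimism, which can be zero here. This leads to the following question:

> What is the best **frequentist regret** achievable by **choosing parameters and calling a planner**?

**Our Contributions.**

1. *Lower bound:* Every learner that makes $Q$ planner calls suffers regret $\Omega(KQ^{-2/d})$, already for $H=2$ with Gaussian transitions and rewards. Non-Gaussian rewards cause the same obstruction even when transitions are known.
2. *Algorithm:* Following the best of $Q/K$ Gaussian samples per episode matches this rate. With a single sample, this is to our knowledge the first worst-case regret bound for Thompson sampling of the transition parameter in BEF MDPs.
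3. *Analysis:* We bound the curvature of a policy's value by the information that the policy collects. A maximum principle then shows that samples can be pessimistic only if they are informative.

*Table 1: Dependence on $K$, with $d$ transition parameters and known or Gaussian rewards.*

| Algorithm | Regret | Type | Planning |
|---|---|---|---|
| Optimism [2] | $\sqrt K$ | Frequentist | Optimistic oracle |
| Posterior sampling [2] | $\sqrt K$ | Bayesian | $K$ calls |
| BEF-RLSVI [1] | $\sqrt K$ (see Remark 1) | Frequentist | $K$ calls |
| Any learner (this work) | $\Omega(KQ^{-2/d})$ | Frequentist | $Q$ calls |
| Algorithm 1 (this work) | $\sqrt K+KQ^{-2/d}$ | Frequentist | $Q\ge K$ calls |

## 2 Bilinear exponential family of MDPs with a planner

**Model.** The parameter is $\theta=(\theta^p,\theta^r)\in\mathbb R^{d_p}\times\mathbb R^{d_r}$, and $D=d_p+d_r\ge1$. Given $(s,a)$, the next state and the reward are independent, with laws
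$$P_\theta(ds'\mid s,a)\propto e^{\psi(s')^\top X^p_{s,a}\theta^p}\,\nu^p_{s,a}(ds'),\qquad P_\theta(dr\mid s,a)\propto e^{rX^r_{s,a}\theta^r}\,\nu^r_{s,a}(dr).$$
Here $X^p_{s,a}$ and $X^r_{s,a}$ are feature matrices, and $\nu^p_{s,a},\nu^r_{s,a}$ are reference measures as in [2]. We write $Z_{s,a}(\theta)$ for the sum of the two log-partition functions, assumed finite on $\mathbb R^D$. Rewards are *Gaussian* if every $\nu^r_{s,a}$ is Gaussian.

In [1], $d_p=d_r=d$, the reference measures do not depend on $(s,a)$, and the features are tied. That is, $X^p_{s,a}\theta=M_\theta\varphi(s,a)$ and $X^r_{s,a}\theta=B^\top M_\theta\varphi(s,a)$, with $M_\theta=\sum_i\theta_iA_i$.

**Assumption 1.** There are known constants $\kappa,b\ge1$ and $S$, and matrices $F_{s,a}$, such that for all $s,a,\theta$,
$$\kappa^{-1}F_{s,a}\preceq\nabla^2Z_{s,a}(\theta)\preceq F_{s,a},\qquad \operatorname{tr}F_{s,a}\le 1/H,\qquad \operatorname{Var}_\theta(r\mid s,a)\le b^2.$$
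Moreover, $\|\theta^\star\|\le S$ and the mean rewards under $\theta^\star$ lie in $[0,1]$.

Suppose that the covariance of $\psi$ and the variance of $r$ have spectra in $[\alpha,\beta]$, as in [1]. Then we can take $F=\beta\operatorname{diag}(X^{p\top}X^p,X^{r\top}X^r)$ and $\kappa=\beta/\alpha$. The trace condition only fixes the units: if $\operatorname{tr}F_{s,a}\le c$, we rescale $\theta$ by $\sqrt{cH}$.

**Learners with a planner.** A *planner* is a measurable map that takes $\theta$ and the current initial state. It returns a policy that is optimal from that state under $\theta$, together with its value. The *description* of a pair $(s,a)$ consists of its features, its reference measures and $F_{s,a}$.

A *$(Q,T)$-learner* calls the planner at most $Q$ times. It sees the descriptions of the pairs it visits and of at most $T$ further pairs of its choice. Its computation, its queries and the policies it plays are otherwise unrestricted. With exact planning, BEF-RLSVI is a $(K,0)$-learner. So is posterior sampling with any fixed prior and any inflation.

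## 3 Parameter perturbation: algorithm design and frequentist regret bounds

### 3.1 Regret lower bounds

**Theorem 2 (Gaussian models).** *Let $d,K,Q\ge1$ and $T\ge0$. For every $(Q,T)$-learner, there is an instance with $H=2$, $d_p=d$, $d_r=1$, standard Gaussian reference measures, $\kappa=b=1$ and $S=O(d\log(K+Q+T))$, on which*
$$\mathbb P\Big(\mathcal R(K)\ge\tfrac1{480}K(4Q)^{-2/d}\Big)\ge\tfrac12 .$$

In particular, the regret is linear in $K$ whenever $Q\le2^d$.

**Theorem 3 (General rewards).** *For all $d_p,d_r$ and every $(Q,T)$-learner, there is an instance with $H=2$, $\kappa=b=2$ and $S=4D$, on which*
$$\mathbb P\Big(\mathcal R(K)\ge\tfrac1{120}K(4Q)^{-2/D}\Big)\ge\tfrac12 .$$

Theorem 3 includes $d_p=0$, where the transitions have no unknown parameter. Both instances have $O(K+T)$ actions. Three actions suffice against learners that have $T=0$ and only play policies returned by the planner.

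**Remark 1.** With one additional parameter, the instance of Theorem 2 has the tied features of [1] (Appendix A.2). For $d\ge6$ and any noise level, BEF-RLSVI therefore suffers regret $\Omega(K^{1-2/(d-1)})$ on an instance whose norm bounds are polylogarithmic in $K$. So the bound $\tilde O(\sqrt{d^3H^3K})$ stated in [1] cannot hold once Gaussian reference measures and signed features are admitted.

The proof of stochastic optimism in [1, Appendix B.2.1] uses the inequality $\sum_i(a_i^\top x)^2\le(\sum_ia_i^\top x)^2$. This fails even for nonnegative $a_i$: take $a_1=e_1$, $a_2=e_2$ and $x=e_1-e_2$.

### 3.2 Algorithm design

**Algorithm 1 (best of $N$ samples).** Set $\sigma=S+\kappa\sqrt{(D+2)\log(1+K)}$. In episode $k$:

1. Observe $s_1^k$ and form $\bar F_k=I+\sum_{j<k}\sum_{h\le H}F_{s_h^j,a_h^j}$.
2. Let $\hat\theta_k$ minimize the negative log-likelihood of the past data plus $\|\theta\|^2/(2\kappa)$.
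3. Draw $N$ independent parameters from $\mathcal N(\hat\theta_k,\sigma^2\bar F_k^{-1})$ and call the planner on each.
4. Play the policy with the largest reported value.

For $N=1$, this is Thompson sampling with inflated variance. Nothing is clipped.

### 3.3 Regret upper bound

Let $d_0=d_p$ if the rewards are Gaussian and $d_r\le d_p$. Otherwise let $d_0=D$. In both cases $D\le2d_0$, and $V^\pi_\theta$ is affine in the last $D-d_0$ coordinates of $\theta$.

**Theorem 4 (Regret bound).** *Let $n=\max\{4,d_0\}$, $\Gamma=2D\log(1+K)$ and $\rho=1+\sqrt D+\sqrt{2\log(NK)}$. Under Assumption 1, for arbitrary initial states, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(K)\le2H+CbH\sigma^5\rho^5\left[\sqrt{\Gamma K}+K\Big(\frac{\Gamma}{NK}\Big)^{2/n}\right],$$
*where $C$ is a universal constant.*

The prefactor is polynomial in $D,H,\kappa,b,S$ and $\log(NK)$. It does not depend on the state and action spaces.

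*Tightness of the bounds.* Two-armed bandits with unit-variance Gaussian rewards and means in $[0,1]$ belong to the model. They force expected regret at least $\sqrt K/27$ [20, Theorem 15.2]. Combining this with Theorems 2–4, for $N=\lfloor Q/K\rfloor$, gives the exact rates.

**Corollary 5.** *Fix $d_p=d_r=d\ge2$. Let $Q\ge K$, with $Q$ and $T$ at most polynomial in $K$. Over instances with $H,\kappa,b,S\le\log^2K$, the minimax expected regret of $(Q,T)$-learners is*
$$\tilde\Theta\big(\sqrt K+KQ^{-2/d}\big)\ \text{ for Gaussian rewards},\qquad\tilde\Theta\big(\sqrt K+KQ^{-1/d}\big)\ \text{ in general}.$$

For Gaussian rewards and $d\ge4$, about $K^{d/4}$ planner calls are thus necessary and sufficient for $\sqrt K$ regret.

## 4 Instance design: building blocks of the lower bounds

The hard instances contain a secret action $w$. Its value, as a function of the parameter, has a quadratic peak at a secret point $z$. A public action teaches nothing about $z$ and is about $\varepsilon$ below the peak. The planner then discloses $w$ only when it is queried within distance of order $\sqrt\varepsilon$ of $z$.

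In dimension $d$, finding the peak takes $\varepsilon^{-d/2}$ guesses, while resolving a gap $\varepsilon$ statistically takes $\varepsilon^{-2}$ episodes. The two costs coincide at $d=4$.

**Hiding the optimal action.** For a dimension $q$, set
$$m=\lceil\log_2(8(2K+T))\rceil,\qquad\varepsilon=(4Q)^{-2/q}/120 .$$
We use instances $\mathcal M_{w,z}$, indexed by $w\in\{\pm1\}^m$ and $z\in[1,2]^q$, and a blank instance $\mathcal M_0$. They all have $H=2$, the same initial state $s_1$, and the same state and action spaces. The action space contains $\{\pm1\}^m$.

**Lemma 6 (Hiding).** *Suppose that the following hold.*

1. *There are sets of pairs $\Sigma_w\ni(s_1,w)$, with each pair in at most two of them. Outside $\Sigma_w$, the descriptions and true outcome laws of $\mathcal M_{w,z}$ are those of $\mathcal M_0$.*
2. *Each $\theta$ determines a point $\bar\theta\in[1,2]^q$ such that the planners of $\mathcal M_{w,z}$ and $\mathcal M_0$ agree at $\theta$ whenever $\|\bar\theta-z\|^2>7q\varepsilon$.*
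3. *In $\mathcal M_{w,z}$, every first action other than $w$ loses at least $\Delta$.*

*Then, for every $(Q,T)$-learner, $\mathbb P(\mathcal R(K)\ge K\Delta)\ge1/2$ on some $\mathcal M_{w,z}$.*

We describe both families before the rescaling of Assumption 1.

**The Gaussian instance.** Here $q=d$. States are $s=(x,y)\in\mathbb R^d\times\mathbb R^m$, and $s_1=0$. The actions are $+$, $-$ and the points of $\{\pm1\}^m$. Put
$$\Lambda=\sqrt{2\log(2m/\varepsilon)},\qquad v=2^{-1/2}-\varepsilon .$$
The next state is Gaussian with identity covariance. Its mean is $(\theta^p,\ \theta^p_1\Lambda w)$ at $(s_1,w)$, and zero at every other pair. Define
$$g_z(x)=\frac1d\sum_{i=1}^de^{-(x_i-z_i)^2/2},\qquad\chi_w(y)=\mathbf 1\{\operatorname{sgn}y=w\}-\mathbf 1\{\operatorname{sgn}y=-w\}.$$
The reward is $\mathcal N(X^r_{s,a}\theta^r,1)$, where
$$X^r_{s_1,\pm}=\frac{1\pm v}2,\qquad X^r_{s,a}=\frac{1+\chi_w(y)g_z(x)}2\quad\text{at every other pair}.$$
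The true parameter is $\theta^\star=(z,1)$. In the blank instance, all transition features vanish and $\chi_w$ is replaced by $0$.

**The general instance.** Here $q=D$ and $\theta^\star=z$. The actions are $+$ and the points of $\{\pm1\}^m$. From $s_1$, action $a$ leads to an absorbing state $(a,x,i,\zeta)$ with independent components. The index $i$ is uniform on $\{1,\dots,D\}$ and $\zeta$ is a uniform sign. We have $x\sim\mathcal N(\theta^p,I)$ if $a=w$, and $x\sim\mathcal N(0,I)$ otherwise.

Let $\nu$ be the law of a standard Gaussian plus an independent uniform sign. Its tilt by $e^{\eta r}$ has mean $\mu(\eta)=\eta+\tanh\eta$ and variance in $[1,2]$. Put $v^\star=(d_p2^{-1/2}+d_r\mu(\tfrac12))/D$. Rewards are zero, with three exceptions:

- The pair $(s_1,+)$ pays $v^\star-\varepsilon$.
- A state $(w,x,i,\zeta)$ with $i\le d_p$ pays $e^{-(x_i-z_i)^2/2}$.
- At a state $(w,x,i,\zeta)$ with $i>d_p$, the reward follows the tilt of $\nu$ with $\eta=\frac12+\zeta(\theta_i-z_i)$. The offset $\frac12-\zeta z_i$ is part of the reference measure.

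The blank instance treats $w$ like the other points of $\{\pm1\}^m$.

## 5 Theoretical analysis: proof outline

We now outline the proof of Theorem 4. Fix an episode $k$, and condition on the past and on $s_1^k$. Use the coordinates $\theta(x)=\theta^\star+\sigma\bar F_k^{-1/2}x$, and set
$$f_\pi(x)=V^\pi_{\theta(x)}(s_1^k),\qquad J(x)=\max_\pi f_\pi(x)=f_{\pi(x)}(x),$$
where $\pi(x)$ is the planner's answer. The *information* of a trajectory and of a policy are
$$\iota=\sum_{h=1}^H\operatorname{tr}(\bar F_k^{-1}F_{s_h,a_h})\in[0,1],\qquad\mathcal I(\pi)=\mathbb E^\pi_{\theta^\star}[\iota].$$
The total information over $K$ episodes is at most $\Gamma$ (Lemma 10). If $\tilde x$ is the selected sample, the regret of the episode is
$$\underbrace{J(0)-J(\tilde x)}_{\text{learning}}+\underbrace{f_{\pi_k}(\tilde x)-f_{\pi_k}(0)}_{\text{estimation}}.\tag{1}$$

### 5.1 Bounding the estimation error

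Let $\mathcal B$ be the ball of radius $\rho$ around $0$, and let $L=40bH\sigma^5\rho^3$.

**Lemma 7 (Information controls slope and curvature).** *For every policy $\pi$ and every $x\in\mathcal B$,*
$$\|\nabla f_\pi(x)\|\le L\sqrt{\mathcal I(\pi)},\qquad\|\nabla^2f_\pi(x)\|\le L\,\mathcal I(\pi).\tag{2}$$

The first inequality bounds the estimation error by $\rho L\sqrt{\mathcal I(\pi_k)}$.

### 5.2 Bounding the learning error

By the second inequality, $J$ can bend downwards only where the planner's policy is informative. A high peak at the true parameter therefore forces a large average information.

**Lemma 8 (Maximum principle).** *Let $(f_\pi)$ be any family of $C^2$ functions that satisfy (2) on $\mathcal B$ with $\mathcal I(\pi)\in[0,1]$, and that are affine in the last $D-d_0$ coordinates. Let $J(x)=\max_\pi f_\pi(x)=f_{\pi(x)}(x)$, with $\mathcal I(\pi(x))$ measurable. Let $\bar{\mathcal I}$ be the average of $\mathcal I(\pi(x))$ over $\mathcal C=[-1,1]^D$. Then*
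$$J(0)-J(x')\le10\rho^2L\,\bar{\mathcal I}^{\,2/n}\qquad\text{for all }x'\in\mathcal B .$$

We apply this lemma to $\max\{J,J(\tilde x)\}$. Only parameters that beat all $N$ samples then contribute to $\bar{\mathcal I}$, which gains a factor $1/N$. The details are in Appendix B.

## 6 Related work: randomized exploration with frequentist guarantees

*Positive results.* In linear bandits, inflated Thompson sampling has $\sqrt K$ regret in every dimension [6, 7], and the proof in [7] rests on convexity of the optimal value. A $\sqrt K$ bound also holds in linear-quadratic control [8]. Gopalan and Mannor [9] give instance-dependent bounds for parametric MDPs. For nonlinear Gaussian dynamics, Kakade et al. [5] analyze optimism, while Chowdhury and Gopalan [3] prove a Bayesian bound for posterior sampling and ask about a frequentist one. Our results give the best frequentist exponent that a sampling rule can have with finitely many parameters. Drawing several samples is an established device [14].

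*Negative results.* Two works are closest to our lower bounds. T. Zhang [10] gives a finite model class in which a single model favours the optimal arm and the other arm is uninformative. We borrow this mechanism. R. Zhang and Combes [12] show that Thompson sampling with uniform priors has nearly linear minimax regret in high-dimensional Bernoulli semi-bandits. Hamidi and Bayati [11] show that uninflated linear Thompson sampling can fail. These results concern specific samplers. Ours cover all $(Q,T)$-learners and have a matching upper bound. The rate $Q^{-2/d}$ for locating a hidden smooth peak is classical in global optimization [13].

*Stronger oracles.* Optimism [2, 5] and value-weighted posteriors [10, 15] optimize or sample using the optimal value of every model. Theorem 2 bounds the cost of implementing them through planner calls. Wang and Li [16] randomize rewards in a way that need not remain in the model family. Our lower bounds do not cover planners that accept such rewards.

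*Tools.* Lemma 8 adapts the classical supremum estimate for subsolutions of Poisson's equation [17]. Lemma 7 uses a Hellinger change of measure, as in [18]. Lemmas 9 and 10 are standard [19, 2].

## 7 Conclusion and future work

We determined how the regret of exploration by parameter perturbation depends on the numbers of episodes and planner calls. With one call per episode, the critical dimension is four, and inflated Thompson sampling has the optimal exponent on both sides of it.

We have not optimized the polynomial factors in $D$ and $H$. For the tied features of [1] with Gaussian rewards, our lower and upper bounds differ by one dimension. It also remains open whether uninflated posterior sampling attains the optimal exponent.

# Appendix

## A Regret analysis: lower bounds

### A.1 Proof of Lemma 6

Draw $w$ and $z$ independently and uniformly, and run the learner in $\mathcal M_0$. This run is independent of $(w,z)$.

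The run visits or inspects at most $2K+T$ pairs. Each belongs to $\Sigma_w$ with probability at most $2^{1-m}$. So it touches $\Sigma_w$ with probability at most $1/4$.

A ball of radius $t$ in $\mathbb R^q$ has volume at most $(2\pi et^2/q)^{q/2}$. For each planner call, therefore,
$$\mathbb P\big(\|\bar\theta-z\|^2\le7q\varepsilon\big)\le(14\pi e\,\varepsilon)^{q/2}\le(120\varepsilon)^{q/2}=\frac1{4Q}.$$

With probability at least $1/2$, neither kind of event ever occurs. By conditions 1 and 2, the run in $\mathcal M_{w,z}$ can be coupled to coincide with the blank run in that case. The learner then never plays $w$ at $s_1$, and its regret is at least $K\Delta$. Averaging over $(w,z)$ yields a fixed instance. ∎

*Few actions.* Suppose that $T=0$ and that the learner only plays the planner's policies. Keep only the public actions ($+$ and, if present, $-$) and $w$, and give $w$ a fixed label. The blank planners below always choose a public action. So the blank run never takes $w$ and never reaches a state that requires it. The rest of the proof is unchanged.

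### A.2 Proof of Theorem 2

We check the three conditions of Lemma 6.

*Condition 1.* Let $\Sigma_w$ consist of $(s_1,w)$ and all pairs with $\operatorname{sgn}y=\pm w$. Each pair lies in at most two such sets, and all other pairs behave as in $\mathcal M_0$.

*Condition 2.* Under $y\sim\mathcal N(0,I)$, the variable $\chi_w(y)$ has mean zero and is independent of $x$. In both $\mathcal M_{w,z}$ and $\mathcal M_0$, the first actions $\pm$ therefore have value $\theta^r(1\pm v/2)$. The points of $\{\pm1\}^m$ other than $w$ have value $\theta^r$.

Let $\bar\chi(t)\in[-1,1]$ be the mean of $\chi_w(y)$ under $y\sim\mathcal N(t\Lambda w,I)$. In $\mathcal M_{w,z}$, the action $w$ has value $\theta^r\big(1+\frac12\bar\chi(\theta^p_1)G(\theta^p)\big)$, where
$$G(\theta^p)=\mathbb E_{x\sim\mathcal N(\theta^p,I)}\,g_z(x)=2^{-1/2}-\frac1d\sum_i\delta_p(\theta^p_i-z_i)\ \ge0,\qquad\delta_p(t)=\frac{1-e^{-t^2/4}}{\sqrt2}.$$
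Let $\bar\theta$ be the projection of $\theta^p$ onto $[1,2]^d$, so that $|\bar\theta_i-z_i|\le\min\{1,|\theta^p_i-z_i|\}$. If $\|\bar\theta-z\|^2>7d\varepsilon$, Lemma 11 gives $G(\theta^p)<v$. Always playing $+$ is then optimal when $\theta^r\ge0$, and always playing $-$ is optimal otherwise. We let both planners return this policy whenever it is optimal. Its value is the same in both instances.

*Condition 3.* Since $z_1\ge1$, a union bound over the coordinates of $y$ gives
$$\bar\chi(z_1)\ge1-2\,\mathbb P(\operatorname{sgn}y\ne w)\ge1-me^{-\Lambda^2/2}=1-\varepsilon/2 .$$
Also $G(z)=2^{-1/2}$. Hence $w$ beats every other first action by at least $\frac12\big(2^{-1/2}\bar\chi(z_1)-v\big)\ge\varepsilon/4$. Lemma 6 with $\Delta=\varepsilon/4$ gives the claimed regret.

*Assumption 1.* The Hessian of $Z_{s,a}$ is constant, and we take it as $F_{s,a}$. Rewards have variance one and true means in $[0,1]$. Moreover, $\operatorname{tr}F_{s,a}\le d+m\Lambda^2+1$ and $\|\theta^\star\|^2\le4d+1$. Rescaling gives $S=O(d\log(K+Q+T))$. ∎

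*Tied features.* Append to the state one coordinate, which the features ignore. Let $u=\mathbf 1\{(s,a)=(s_1,w)\}$. For $\theta\in\mathbb R^{d+1}$, set
$$\varphi(s,a)=(u,\ u\Lambda w,\ X^r_{s,a}),\qquad M_\theta\varphi(s,a)=(u\,\theta_{1:d},\ \theta_1u\Lambda w,\ \theta_{d+1}X^r_{s,a}).$$
The matrix $M_\theta$ is linear in $\theta$ and does not depend on $(w,z)$. Let $B$ select the last coordinate. Take the true transition parameter $(z,0)$ and the true reward parameter $(0,1)$. The proof above applies unchanged, which justifies Remark 1.

### A.3 Proof of Theorem 3

Let $\Sigma_w$ consist of $(s_1,w)$ and all pairs whose state has first component $w$. Condition 1 of Lemma 6 holds. The addition formula for $\tanh$ gives
$$\frac{\mu(\frac12+t)+\mu(\frac12-t)}2=\mu(\tfrac12)-\delta_r(t),\qquad\delta_r(t)=\tanh(\tfrac12)\,\frac{\cosh2t-1}{\cosh2t+\cosh1}.$$
Hence the value of $w$ under $\theta$ is
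$$v^\star-\frac1D\sum_{i\le d_p}\delta_p(\theta_i-z_i)-\frac1D\sum_{i>d_p}\delta_r(\theta_i-z_i).$$
By Lemma 11, this is at most $v^\star-\|\bar\theta-z\|^2/(7D)$, where $\bar\theta$ is the projection of $\theta$ onto $[1,2]^D$. The action $+$ has value $v^\star-\varepsilon>0$, and the remaining actions have value $0$. Let the planners return the policy that always plays $+$ whenever it is optimal. Then condition 2 holds, and condition 3 holds with $\Delta=\varepsilon$.

The true mean rewards lie in $[0,1]$ because $0<\mu(\frac12)<1$. We take $F=\operatorname{diag}(I_{d_p},0)$ at $(s_1,w)$, $F=2e_ie_i^\top$ at the states with tilted rewards, and $F=0$ elsewhere. This gives $\kappa=b=2$ and $\operatorname{tr}F\le2D$. Since $\|z\|^2\le4D$, rescaling gives $S=4D$. ∎

## B Regret analysis: upper bound

### B.1 Slope and curvature: proof of Lemma 7

Fix $\pi$, a point $x\in\mathcal B$ and a unit vector $e$. Primes denote derivatives in the direction $e$. Let $P_x$ and $\mathbb E_x$ refer to the trajectory of $\pi$ under $\theta(x)$. Put $u=\sigma\bar F_k^{-1/2}e$ and $\omega_h=u^\top F_{s_h,a_h}u$, so that $\sum_h\omega_h\le\sigma^2\iota$.

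**Step 1: the score.** The derivative of the log-likelihood of the trajectory is $U=\sum_hU_h$. Under $P_x$, the $U_h$ are martingale differences with conditional variances $u^\top\nabla^2Z_{s_h,a_h}(\theta(x))u\le\omega_h$. Let $W$ be the sum of these variances. Then $U'=-W$ and
$$\mathbb E_xU^2=\mathbb E_xW\le\sigma^2\,\mathbb E_x\iota .$$
The Hessian bound holds at every parameter, so $\mathbb E_x[e^{tU_h}\mid s_h,a_h]\le e^{t^2\omega_h/2}$ for all $t$. Integrating the resulting tail bound gives $\mathbb E_x[U_h^4\mid s_h,a_h]\le16\omega_h^2$.

**Step 2: the mean rewards.** Let $\mu_h$ be the mean reward at $(s_h,a_h)$ under $\theta(x)$, and let $A=\sum_h\mu_h$. Conditionally on $(s_h,a_h)$,
$$\mu_h'=\mathbb E_x[(r_h-\mu_h)U_h],\qquad\mu_h''=\mathbb E_x[(r_h-\mu_h)U_h^2].$$
By Cauchy–Schwarz, $|\mu_h'|\le b\sqrt{\omega_h}$ and $|\mu_h''|\le4b\,\omega_h$. Along every trajectory, therefore,
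$$|A'|\le b\sigma\sqrt{H\iota},\qquad|A''|\le4b\sigma^2\iota,\qquad|A|\le H+b\sigma\rho\sqrt H\le2bH\sigma\rho .$$
The last bound integrates the first one from $x=0$, where $A\in[0,H]$.

**Step 3: the value.** We have $f_\pi(x)=\mathbb E_xA$. On bounded sets of $x$, the likelihood ratio $dP_x/dP_0$ and its first two derivatives are dominated by an exponential of the norm of the score at $\theta^\star$. That score is sub-Gaussian, so we may differentiate under the expectation:
$$f_\pi'=\mathbb E_x[A'+AU],\qquad f_\pi''=\mathbb E_x[A''+2A'U+A(U^2-W)].$$
Steps 1 and 2, Cauchy–Schwarz and $\sigma,\rho\ge1$ now give
$$|f_\pi'|\le3bH\sigma^2\rho\sqrt{\mathbb E_x\iota},\qquad|f_\pi''|\le10bH\sigma^3\rho\,\mathbb E_x\iota.\tag{3}$$

**Step 4: return to the true dynamics.** The chain rule for the KL divergence and Assumption 1 give $\mathrm{KL}(P_0,P_x)\le\frac12\sigma^2\rho^2\,\mathcal I(\pi)$. Also, $\int(\sqrt{dP_x}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0,P_x)$. Since $\iota\le1$, the triangle inequality in $L^2$ yields
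$$\sqrt{\mathbb E_x\iota}\le\sqrt{\mathbb E_0\iota}+\Big(\int\big(\sqrt{dP_x}-\sqrt{dP_0}\big)^2\Big)^{1/2}\le2\sigma\rho\sqrt{\mathcal I(\pi)} .$$
Substituting this into (3) proves (2). ∎

### B.2 Maximum principle: proof of Lemma 8

The function $J$ is Lipschitz on $\mathcal B$, and $\mathcal C\subset\mathcal B$. Put $a=\bar{\mathcal I}^{1/n}$. We move away from $0$ by a random walk whose step sizes double.

Let $Y_0$ have its first $d_0$ coordinates equal to zero, and the others independent and uniform on $[-1,1]$. Since $f_{\pi(0)}$ is affine in the latter,
$$\mathbb EJ(Y_0)\ge\mathbb Ef_{\pi(0)}(Y_0)=J(0).$$
Fix $\ell\ge1$. For $1\le j\le\ell$, put $t_j=2^{j-\ell-1}$ and $Y_j=Y_{j-1}+t_j(\zeta_j,0)$. Here the $\zeta_j$ are independent and uniform on $[-1,1]^{d_0}$.

As $\sum_jt_j<1$, the walk stays in $\mathcal C$. The density of $Y_j$ is at most $t_j^{-d_0}\le t_j^{-n}$ times the uniform density on $\mathcal C$. Using $n\ge4$,
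$$\mathbb E\,\mathcal I(\pi(Y_j))\le\min\{1,(a/t_j)^n\}\le\min\{1,(a/t_j)^4\}.\tag{4}$$

Given $Y_j$, bound $J$ below by $f_{\pi(Y_j)}$ and expand to second order at $Y_j$. The linear term has mean zero, and $\mathbb E\|\zeta_{j+1}\|^2\le D/3$. So, for $0\le j<\ell$,
$$\mathbb EJ(Y_{j+1})\ge\mathbb EJ(Y_j)-\frac{LD}6\,t_{j+1}^2\,\mathbb E\,\mathcal I(\pi(Y_j)).$$
Sum over $j$, using $t_{j+1}=2t_j$ and (4):
$$J(0)-\mathbb EJ(Y_\ell)\le\frac{LD}6\,4^{-\ell}+\frac{2LD}3\sum_{j\ge1}\min\Big\{t_j^2,\frac{a^4}{t_j^2}\Big\}\le\frac{LD}6\,4^{-\ell}+2LDa^2 .$$
In the last step, the terms with $t_j\le a$ and those with $t_j>a$ form two geometric series, each of sum at most $\frac43a^2$.

Finally, for $x'\in\mathcal B$,
$$J(Y_\ell)-J(x')\le f_{\pi(Y_\ell)}(Y_\ell)-f_{\pi(Y_\ell)}(x')\le2\rho L\sqrt{\mathcal I(\pi(Y_\ell))}.$$
By Jensen's inequality and (4) with $t_\ell=1/2$, the right side has mean at most $8\rho La^2$. Letting $\ell\to\infty$ gives $J(0)-J(x')\le(2D+8\rho)La^2\le10\rho^2La^2$. ∎

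### B.3 Proof of Theorem 4

In episode $k$, the samples are $x_1,\dots,x_N\sim\mathcal N(\hat x,I)$, where $\theta(\hat x)=\hat\theta_k$. By Lemma 9, $\|\hat x\|\le1$ except with probability $1/K$. In that case, Gaussian concentration shows that all samples lie in $\mathcal B$ except with probability $1/K$. These two failure events cost at most $2H$ in total over all episodes.

Condition on a past with $\|\hat x\|\le1$. Write $\mathbb E_k$ for the expectation over the samples, and put $m_k=\mathbb E_k\,\mathcal I(\pi_k)$.

**Estimation error.** On the event $\tilde x\in\mathcal B$, Lemma 7 bounds the second term of (1) by $\rho L\sqrt{\mathcal I(\pi_k)}$. Its expected contribution is at most $\rho L\sqrt{m_k}$.

**Learning error.** Let $c=J(\tilde x)=\max_iJ(x_i)$. Add to the family $(f_\pi)$ the constant function $c$, with information $0$, and select it wherever $J\le c$. On the event $\tilde x\in\mathcal B$, Lemma 8 with $x'=\tilde x$ gives
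$$J(0)-c\le10\rho^2L\,\bar{\mathcal I}_c^{\,2/n},\qquad\bar{\mathcal I}_c=2^{-D}\int_{\mathcal C}\mathcal I(\pi(x))\,\mathbf 1\{J(x)>c\}\,dx .$$
On $\mathcal C$ we have $\|x-\hat x\|\le2\sqrt D$. So the density of $\mathcal N(\hat x,I)$ there is at least $(2\pi)^{-D/2}e^{-2D}\ge20^{-D}$. With an additional independent sample $x_0$,
$$\begin{aligned}
\mathbb E_k\bar{\mathcal I}_c&\le10^D\,\mathbb E_k\Big[\mathcal I(\pi(x_0))\,\mathbf 1\big\{J(x_0)>\max_{1\le i\le N}J(x_i)\big\}\Big]\\
&\le10^D\,\mathbb E_k\Big[\mathcal I(\pi(x_1))\,\mathbf 1\big\{J(x_1)>\max_{2\le i\le N}J(x_i)\big\}\Big]\le10^D\,\frac{m_k}N .
\end{aligned}$$
An empty maximum is $-\infty$. The last step holds because the samples are exchangeable and a strict winner is always selected. Since $2D/n\le4$, Jensen's inequality bounds the expected contribution of the learning error by $10^5\rho^2L\,(m_k/N)^{2/n}$.

**Combining the bounds.** Let $\iota_k$ be the information of the trajectory in episode $k$. Lemma 10 gives $\sum_k\mathbb Em_k=\mathbb E\sum_k\iota_k\le\Gamma$. A further use of Jensen's inequality yields
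$$\mathbb E\,\mathcal R(K)\le2H+\rho L\sqrt{\Gamma K}+10^5\rho^2L\,K\Big(\frac\Gamma{NK}\Big)^{2/n}.$$
Substituting $L=40bH\sigma^5\rho^3$ completes the proof. ∎

## C Concentration

**Lemma 9.** *For each $k\le K$, $\ \mathbb P\big(\|\hat\theta_k-\theta^\star\|_{\bar F_k}>\sigma\big)\le1/K$.*

*Proof.* Let $\xi$ be the gradient at $\theta^\star$ of the log-likelihood of the first $k-1$ episodes. The penalized objective has Hessian at least $\bar F_k/\kappa$. Its gradient at $\theta^\star$ is $\theta^\star/\kappa-\xi$. Hence
$$\|\hat\theta_k-\theta^\star\|_{\bar F_k}\le\kappa\|\xi\|_{\bar F_k^{-1}}+S .$$
For fixed $u$, Assumption 1 and the tower rule give
$$\mathbb E\exp\big(u^\top\xi-\tfrac12u^\top(\bar F_k-I)u\big)\le1.$$
Integrating over $u\sim\mathcal N(0,I)$, we obtain
$$\mathbb E\Big[\det(\bar F_k)^{-1/2}\exp\big(\tfrac12\|\xi\|^2_{\bar F_k^{-1}}\big)\Big]\le1 .$$
Since $\det\bar F_k\le(1+K)^D$, Markov's inequality gives $\|\xi\|^2_{\bar F_k^{-1}}\le(D+2)\log(1+K)$ with probability at least $1-1/K$. ∎

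## D Technical results

**Lemma 10 (Elliptical potential).** *Almost surely, $\sum_{k\le K}\iota_k\le\Gamma$.*

*Proof.* For a positive semidefinite matrix $P$, we have $\det(I+P)\ge1+\operatorname{tr}P$. As $\iota_k\in[0,1]$, it follows that
$$\iota_k\le2\log(1+\iota_k)\le2\log\frac{\det\bar F_{k+1}}{\det\bar F_k}.$$
The sum telescopes, and $\det\bar F_{K+1}\le(1+K)^D$. ∎

**Lemma 11 (Quadratic peaks).** *The functions $\delta_p$ and $\delta_r$ are even and increase with $|t|$. Both are at least $t^2/7$ for $|t|\le1$.*

*Proof.* Symmetry and monotonicity follow from the formulas. For $0\le u\le1/4$, we have $1-e^{-u}\ge u-u^2/2\ge7u/8$. Thus $\delta_p(t)\ge7t^2/(32\sqrt2)\ge t^2/7$. Since $\cosh2t-1\ge2t^2$, we also have
$$\delta_r(t)\ge\frac{2\tanh(1/2)}{\cosh2+\cosh1}\,t^2\ge0.17\,t^2\ge t^2/7 .\qquad∎$$
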